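# A Short Proof of the Differentiability of Gap Functions for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mastroeni's theorem states that an equilibrium problem on a closed convex subset of $\mathbb R^n$ has a continuously differentiable gap function. It assumes that the bifunction is convex and differentiable in one variable, has a continuous gradient in the other, and is regularized by a smooth strongly convex term. We give a self-contained proof in which one mean value estimate yields both the continuity of the auxiliary minimizer and the gradient formula. A single further argument shows that accumulation points of the associated descent methods are solutions, under strong $\nabla$-monotonicity for the inexact line search and strict $\nabla$-monotonicity for the exact one. An example shows that the non-strict condition originally stated for the exact line search is insufficient.

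**Key words:** descent methods, envelope theorem, equilibrium problems, gap functions.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$ satisfy $f(y,y)=0$ for all $y\in K$. We consider the equilibrium problem

$$\text{find } y^*\in K \ \text{ s.t. } \ f(x,y^*)\ge 0,\quad \forall x\in K. \tag{EP}$$

Variational inequalities correspond to $f(x,y)=\langle F(y),x-y\rangle$, and the minimization of a function $J$ to $f(x,y)=J(x)-J(y)$. Other instances are surveyed in [5].

Extending work of Fukushima [8] and of Zhu and Marcotte [17] on variational inequalities, Mastroeni [12] introduced the function

$$h(y):=\max_{x\in K}\,[-f(x,y)-H(x,y)], \tag{1}$$

where $H$ is a regularizing term. His main result [12, Theorem 2.1] is that $h$ is a continuously differentiable gap function for EP, under the convexity and smoothness assumptions listed in Section 2.

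The proof in [12] imports three results: an auxiliary problem principle [11], a stability theorem for solution maps of parametric programs [4], and a differentiation theorem of Danskin type [3] (cf. [7]). Later work, such as [2, Proposition 2.13], quotes the theorem for the differentiability of $h$.

The other proofs known to us also proceed in two stages. The maximizer is first shown to be stable, and an envelope theorem is then applied. Elementary envelope theorems exist [13, 14], but they take compactness or some stability of the maximizers as input. For unbounded $K$ this must be supplied separately, for instance through uniform level-boundedness (cf. [1, Section 3.2]).

Here the two stages become one. On a small ball around the maximizer, a small change of $y$ shifts the objective by a constant, up to a small uniform error. This estimate keeps the new maximizer in the ball, and it also gives the change in the optimal value. The proof needs no set-valued maps, subsequences, directional derivative formula, or preliminary proof that $f$ is jointly continuous.

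The ingredients are classical. Trapping the minimizer of a convex function by inspecting a sphere is the argument of Hjort and Pollard [9, Lemma 2], and uniform differentiability in the parameter underlies the envelope theorems of Milgrom and Segal [13]. Our contribution is the shortcut obtained by using the same estimate for both purposes.

Section 2 proves the main theorem under its original hypotheses. Section 3 recovers the results of [12] on the inexact line search (Theorem 3.3 and Corollary 3.1 there). The results on the exact line search (Theorems 3.1 and 3.2 there) are false as stated. We give a counterexample and prove them with the monotonicity assumption made strict.

We close this section with notation. Partial gradients in the first and second variables are written $f'_x$ and $f'_y$. A function $\psi$ on a convex set $C$ is differentiable at $u\in C$, with gradient $\psi'(u)$, if

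$$\psi(x)=\psi(u)+\langle\psi'(u),x-u\rangle+o(\|x-u\|)\quad\text{as } x\to u \text{ in } C.$$

Apart from the theorem of Weierstrass and the mean value theorem in one variable, we use two textbook facts about a differentiable convex function $\psi$ on $K$. First,

$$u \text{ minimizes } \psi \text{ on } K\iff \langle\psi'(u),x-u\rangle\ge0,\quad\forall x\in K. \tag{2}$$

Second, if $\psi$ is strongly convex with modulus $a>0$, then

$$\psi(x)\ge\psi(u)+\langle\psi'(u),x-u\rangle+\tfrac a2\|x-u\|^2,\quad\forall x,u\in K. \tag{3}$$

## 2. Differentiable gap functions

DEFINITION 2.1 *A gap function for EP is a nonnegative function on $K$ whose zeros are exactly the solutions of EP.*

The following result contains all the analysis that we need.

PROPOSITION 2.1 *Let $Y\subseteq\mathbb R^n$ be convex and let $\varphi:K\times Y\to\mathbb R$. Assume that:*

*i) for every $y\in Y$, the function $\varphi(\cdot,y)$ is continuous and convex on $K$ and has a unique minimizer $x(y)$;*

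*ii) for every $x\in K$, the function $\varphi(x,\cdot)$ is differentiable on $Y$, and $\varphi'_y$ is continuous on $K\times Y$.*

*Then $x(\cdot)$ is continuous, and $v(y):=\min_{x\in K}\varphi(x,y)$ is continuously differentiable on $Y$, with $v'(y)=\varphi'_y(x(y),y)$.*

*Proof.* Fix $y\in Y$ and $\varepsilon>0$, and put $u:=x(y)$, $p:=\varphi'_y(u,y)$. Choose $r\in(0,\varepsilon]$ such that $\|\varphi'_y(x,z)-p\|\le\varepsilon$ for all $x$ in $B:=\{x\in K:\|x-u\|\le r\}$ and all $z\in Y$ with $\|z-y\|\le r$. For such $z$, the mean value theorem on the segment $[y,z]$ gives

$$|\varphi(x,z)-\varphi(x,y)-\langle p,z-y\rangle|\le\varepsilon\|z-y\|,\quad\forall x\in B. \tag{4}$$

The set $S:=\{x\in K:\|x-u\|=r\}$ is compact (possibly empty) and does not contain $u$. So there is $c>0$ with $\varphi(x,y)\ge\varphi(u,y)+c$ for all $x\in S$. Let $z\in Y$ satisfy $\|z-y\|<\min\{r,\,c/(2\varepsilon)\}$. Using (4) at $x$ and at $u$, we get

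$$\varphi(x,z)-\varphi(u,z)\ge c-2\varepsilon\|z-y\|>0,\quad\forall x\in S.$$

On the segment $[u,x(z)]$, however, convexity gives $\varphi(\cdot,z)\le\varphi(u,z)$. This segment therefore misses $S$, so $x(z)\in B$ and

$$\|x(z)-x(y)\|\le\varepsilon .$$

Now $v(z)$ and $v(y)$ are both minima over $B$. If two functions differ by at most $\varepsilon\|z-y\|$ on $B$, so do their minima. Hence (4) yields

$$|v(z)-v(y)-\langle p,z-y\rangle|\le\varepsilon\|z-y\|.$$

Since $\varepsilon$ is arbitrary, $x(\cdot)$ is continuous at $y$ and $v'(y)=p$. Finally, $v'=\varphi'_y(x(\cdot),\cdot)$ is a composition of continuous maps. □

From now on we put $\varphi:=f+H$ and assume that:

**(A1)** $f(\cdot,y)$ is convex and differentiable on $K$ for every $y\in K$;

**(A2)** $f(x,\cdot)$ is differentiable on $K$ for every $x\in K$, and $f'_y$ is continuous on $K\times K$;

**(A3)** $H$ is continuously differentiable on $K\times K$, with $H(y,y)=0$ and $H'_x(y,y)=0$ for every $y\in K$;

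**(A4)** at least one of the following holds:

- (a) $H(\cdot,y)$ is strongly convex on $K$ for every $y\in K$, with a modulus that may depend on $y$;
- (b) $K$ is compact and $\varphi(\cdot,y)$ is strictly convex on $K$ for every $y\in K$.

Case (a) is the setting of [12, Theorem 2.1], whose further hypothesis $H\ge0$ is not needed. Case (b), which allows $H=0$, is the setting of the algorithms in [12].

THEOREM 2.1 *Assume (A1)–(A4). For every $y\in K$, the maximum in (1) is attained at a unique point $x(y)$, which depends continuously on $y$. The function $h$ is a gap function for EP and is continuously differentiable on $K$, with*

$$h'(y)=-f'_y(x(y),y)-H'_y(x(y),y). \tag{5}$$

*Moreover, $y\in K$ solves EP if and only if $x(y)=y$.*

*Proof.* The function $\varphi(\cdot,y)$ is continuous and strictly convex. Its sublevel sets in $K$ are bounded, by (3) in case (a) and trivially in case (b). Hence it has a unique minimizer $x(y)$. Proposition 2.1, with $Y=K$ and $v=-h$, gives the continuity of $x(\cdot)$ and of $h'$, together with (5).

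We have $h(y)\ge-\varphi(y,y)=0$, with equality iff $y$ minimizes $\varphi(\cdot,y)$, that is, iff $x(y)=y$. By (A3), the convex functions $\varphi(\cdot,y)$ and $f(\cdot,y)$ have the same gradient at $y$. By (2), $y$ minimizes one of them iff it minimizes the other. As $f(y,y)=0$, the point $y$ minimizes $f(\cdot,y)$ iff it solves EP. □

The second paragraph is the usual argument for the auxiliary problem principle (cf. [11]), included for completeness.

REMARK 2.1 In [12] the data are defined on $X\times X$ for a set $X\supseteq K$, and $K$ is said to be closed in $X$. Two points of interpretation follow.

First, the conclusion can only concern $h$ on $K$. For $K=[0,\infty)$, $f(x,y)=y(x^3-y^3)$ and $H(x,y)=\frac12(x-y)^2$, the supremum in (1) is $+\infty$ for all $y<0$. If the convexity and differentiability assumptions hold for $y$ in an open convex set $Y\supseteq K$, then Proposition 2.1 gives continuous differentiability on $Y$ in the ordinary sense.

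Second, we take $K$ closed in $\mathbb R^n$, since otherwise the maximum in (1) need not exist. In case (a) closedness serves no other purpose in the proof. Indeed, by (2) and (3) one can take $c=ar^2/2$ in Proposition 2.1, where $a$ is the modulus of $\varphi(\cdot,y)$. So in case (a) the theorem holds for any convex $K$ on which the maxima are attained.

## 3. Convergence of descent methods

Put

$$d(y):=x(y)-y,\qquad \Delta(x,y):=\langle\varphi'_x(x,y)+\varphi'_y(x,y),\,x-y\rangle .$$

The methods of [12] move along $d(y)$. As there, we note that (2) gives $\langle\varphi'_x(x(y),y),d(y)\rangle\le0$. Together with (5), this yields

$$\langle h'(y),d(y)\rangle=\langle\varphi'_x(x(y),y),d(y)\rangle-\Delta(x(y),y)\le-\Delta(x(y),y). \tag{6}$$

**Algorithm 3.1**

Step 1. Choose $y_0\in K$, $\beta\in(0,1)$ and $\sigma>0$. Set $k=0$.

Step 2. Compute $d_k:=d(y_k)$. If $d_k=0$, STOP.

Step 3. Choose $t_k$ by one of the following rules, the same for all $k$.

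- *Exact rule:* $t_k$ minimizes $h(y_k+td_k)$ over $t\in[0,1]$.
- *Inexact rule:* $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $h(y_k)-h(y_k+td_k)\ge\sigma t\|d_k\|^2$.

Step 4. Set $y_{k+1}:=y_k+t_kd_k$, increase $k$ by one and return to Step 2.

This scheme includes Algorithms 3.1–3.4 of [12], the first and third with $H=0$. We omit their tolerance test, since the convergence statements concern the untruncated sequence.

THEOREM 3.1 *Assume (A1)–(A4) and one of the following:*

*i) the inexact rule is used with $\sigma<\mu$, where $\Delta(x,y)\ge\mu\|x-y\|^2$ for all $x,y\in K$;*

*ii) the exact rule is used, and $\Delta(x,y)>0$ for all distinct $x,y\in K$.*

*Then Algorithm 3.1 is well defined and its iterates lie in $K$. Either it stops at a solution of EP, or every accumulation point of $\{y_k\}$ solves EP.*

*Proof.* The iterates stay in $K$ by convexity, and $d_k=0$ only at a solution. Let $y\in K$ be any point that is not a solution, so that $d(y)\ne0$. By (6),

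$$\langle h'(y),d(y)\rangle<-\sigma\|d(y)\|^2 .$$

In case ii), where the algorithm does not use $\sigma$, we choose $\sigma>0$ small enough for this to hold. Hence there is $t\in\{1,\beta,\beta^2,\dots\}$ such that, with $\delta:=\frac12\sigma t\|d(y)\|^2>0$, the inequalities

$$h(z)-h(z+td(z))>\sigma t\|d(z)\|^2>\delta \tag{7}$$

hold at $z=y$. In particular, the inexact step exists at every non-solution. The exact step exists because $h$ is continuous.

Since $h$ and $d$ are continuous, (7) holds with the same $t$ for all $z$ in a neighbourhood $V$ of $y$ in $K$. Suppose $y_k\in V$. The inexact rule then selects $t_k\ge t$, while the exact rule decreases $h$ at least as much as the step $t$ does. In both cases

$$h(y_k)-h(y_{k+1})>\delta.$$

As $\{h(y_k)\}$ is nonincreasing and nonnegative, this happens for only finitely many $k$. So $y$ is not an accumulation point. Since $K$ is closed, every accumulation point lies in $K$, and it is therefore a solution. □

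REMARK 3.1 Showing a uniform decrease near each non-solution is the method of Polak [15]. It replaces both the appeal to Zangwill's theorem [16] and the case analysis on step sizes in [12].

Part i) contains [12, Theorem 3.3 and Corollary 3.1], where $K$ is compact and $\sigma<\mu/2$. In case (a) the set $K$ may be unbounded, and we then make no claim that accumulation points exist.

The conditions on $\Delta$ in i) and ii) are known as strong and strict $\nabla$-monotonicity. The strict condition is the one used in later accounts of the method (see [5, 6]), and we claim no novelty for it. Theorems 3.1 and 3.2 of [12] assume only $\Delta\ge0$, which is not enough. The example below is the familiar rotation field; its unconstrained version is used for a related iteration in [10, Example 2.2].

EXAMPLE 3.1 Let $K=\{x\in\mathbb R^2:\|x\|\le2\}$, let $R$ be the rotation through a right angle, and put

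$$\varphi(x,y)=\langle Ry,x-y\rangle+\tfrac12\|x-y\|^2 .$$

Then $\varphi'_x+\varphi'_y=R^{\top}(x-y)$, so $\Delta\equiv0$. With $f=\varphi$ and $H=0$, all hypotheses of [12, Theorem 3.1] hold. With $f(x,y)=\langle Ry,x-y\rangle$ and $H(x,y)=\frac12\|x-y\|^2$, all hypotheses of [12, Theorem 3.2] hold.

If $\|y\|\le\sqrt2$, the unconstrained minimizer $y-Ry$ of $\varphi(\cdot,y)$ belongs to $K$. Thus $d(y)=-Ry$ and $h(y)=\frac12\|y\|^2$. Starting from a unit vector $y_0$, we find

$$h(y_0+td_0)=\tfrac12(1+t^2),\qquad 0\le t\le1.$$

The only exact step is $t=0$, so $y_k=y_0$ for all $k$. Yet $h(y_0)=\frac12$, so $y_0$ is not a solution.

The faulty step in [12] is the strict inequality (12) there, which fails whenever $x(y)$ is an interior point of $K$.

REMARK 3.2 The convex-concave case mentioned in [12, Remark 3.1] is unaffected. If $\varphi$ is strictly convex in $x$ and concave in $y$, then for $x\ne y$

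$$\langle\varphi'_x(x,y),x-y\rangle>\varphi(x,y),\qquad \langle\varphi'_y(x,y),x-y\rangle\ge-\varphi(x,y).$$

Adding these gives $\Delta(x,y)>0$, so Theorem 3.1 ii) applies.

## 4. Concluding remarks

Under (A1)–(A4), the continuity of $x(\cdot)$ and the differentiability of $h$ both follow from the single estimate (4). With the stated monotonicity conditions, the results for both line searches follow from the single estimate (7). The first argument never uses $\varphi'_x$, and neither argument requires a Lipschitz constant or a modulus of convexity that is uniform in $y$.
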